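# The Minimax Regret of Distributed Online Multiple Kernel Learning under a Bit Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learners that receive separate data streams, communicate over a connected graph of diameter $D$, and learn one nonlinear function using a dictionary of $P$ kernels. Each link may carry $B$ bits in total over $T$ time slots. We determine the minimax regret of this problem up to logarithmic factors. With $\rho=1+P/B$, it is $\min\{T,\sqrt{\rho DT}+\rho T/B\}$ for smooth losses, including the squared loss, and $\min\{T,\sqrt{\rho DT}+T\sqrt{\rho/B}\}$ for Lipschitz losses. Thus, for bounded diameter, about $\sqrt T+P$ bits per link over the whole horizon are necessary and sufficient for kernel regression to keep the centralized $\sqrt T$ rate. Our algorithms maintain exact consensus and compete with the true kernel spaces, with no random feature approximation of the benchmark. Our lower bounds hold for all interactive protocols and arbitrary predictors.

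## I. Introduction

Sensors, vehicles and mobile devices often need a common predictor although each sees only its own stream of examples. Pooling the examples may be impossible, and there may be no server. The devices must then learn while the data arrive, using only messages between neighbors. Kernel methods supply nonlinear predictors for this task, and a dictionary of kernels removes the need to guess a good kernel beforehand. On wireless links, the limiting resource is the number of bits sent.

Random features [2] turn a kernel function into a vector that neighbors can exchange. They were used for a single kernel in [3]. Chae and Hong [1] treated a dictionary by combining online ADMM with a distributed Hedge algorithm. Their method, DOMKL, sends $P$ parameter vectors over every link in every slot, and they named the reduction of this overhead as a direction for future work. Later methods quantize or censor the messages [4], [5], or transmit only some of the kernels [6]–[8].

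These methods fix their features in advance. With $m$ features, the bounds against the true kernel space collected in [8] contain a term $T/\sqrt m$. They therefore reach regret $\sqrt T$ only after each learner has sent about $T^2$ numbers. Even a term $T/m$, which smoothness allows, would leave $T^{3/2}$ numbers.

For general decentralized online convex optimization, nearly optimal bounds are known with exact messages [9] and with compressed messages [10]. Under a bit constraint, gradient compression costs a power of the dimension [11], which is infinite here. Dimension-free sketching was studied in [12] for identically distributed data. For a finite set of $P$ experts, the protocols of [13] need communication of order $P/\epsilon^2$ for average regret $\epsilon$. None of these results says how much communication multiple kernel learning requires.

We answer this question. Our contributions are as follows.

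- For one kernel, we give an algorithm with regret $O(\sqrt{DT}+T\log^3T/B)$ for smooth losses. It earns a negative regret term proportional to the energy of the gradients at all time scales. This term cancels the variance of very sparse sketches.
- For $P$ kernels, the same negative term pays for searching the dictionary. A dictionary with $P\le B$ costs only logarithmic factors in regret. A larger one has its effect through the single parameter $\rho=1+P/B$.
- We prove matching lower bounds for all $T,D,P,B$. When the delay term $\sqrt{\rho DT}$ is negligible, average regret $\epsilon$ takes $\widetilde\Theta(1/\epsilon+\sqrt{P/\epsilon})$ bits per link for the squared loss and $\widetilde\Theta(1/\epsilon^2+\sqrt P/\epsilon)$ for the absolute loss. At fixed accuracy, the cost of a dictionary is the square root of its size.

Several tools are borrowed. Dyadic partial sums are familiar from continual counting [14], and betting at many time scales from [15]. Fresh random features were used in [16]. Doubling a bet after a reward comes from [17], and adding the outputs of several learners from [18]. Our search combines norm sketches [19] with hierarchical heavy hitter search [20]. The lower bound adapts the Hellinger argument for the gap-$\ell_\infty$ problem [22] and the conditioning used in [23]. A direct reduction does not suffice, since a learner might predict well without identifying any good kernel.

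Section II defines the model and Section III presents the algorithms. Section IV states and proves the bounds, and Section V concludes.

*Notations:* We write $[n]=\{1,\dots,n\}$ and $\Lambda=\log_2(2TP)$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors polynomial in $\Lambda$. All constants are absolute, and information is measured in nats.

## II. Preliminaries

There are $K\ge2$ learners on a connected undirected graph of diameter $D$. In slot $t\in[T]$, learner $k$ first fixes a function $\hat f_{k,t}:\mathcal X\to\mathbb R$ and then receives $(x_{k,t},y_{k,t})$. It may then send bit strings to its neighbors, which arrive before slot $t+1$. The data are arbitrary but fixed in advance. The learners know the graph and the problem parameters, and they share a random seed, as in [1]. Shared randomness and local computation are not charged.

An algorithm has *budget* $B\ge1$ if, on every run, each link carries at most $B$ bits over the whole horizon. As usual, the message lengths on a link in a slot are determined by the seed and the earlier messages on that link. Silence is therefore not a free channel.

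The dictionary consists of kernels $\kappa_1,\dots,\kappa_P$ with reproducing kernel Hilbert spaces $\mathcal H_1,\dots,\mathcal H_P$. The benchmark is
$$\mathcal F=\Big\{\sum_pf_p:\ \sum_p\|f_p\|_{\mathcal H_p}\le1\Big\},$$
the convex hull of their unit balls. For a loss $\mathcal L$, the regret of learner $k$ is
$$\mathrm{regret}^k(T)=\sup_{f\in\mathcal F}\ \mathbb E\,\frac1K\sum_{t=1}^T\sum_{\ell=1}^K\Big[\mathcal L(\hat f_{k,t}(x_{\ell,t}),y_{\ell,t})-\mathcal L(f(x_{\ell,t}),y_{\ell,t})\Big].$$
This is the global regret of [9], [10], divided by $K$. In our algorithms all learners use the same function. The consensus violation of [1] is then zero, and the quantity above is the network average of the local regrets against a common comparator.

*Gaussian features.* A feature of a kernel $\kappa$ is a centered Gaussian process $z$ with covariance $\kappa$, read from the seed. For $G=\sum_i\alpha_i\kappa(x_i,\cdot)$, put $z(G)=\sum_i\alpha_iz(x_i)$. If $\kappa(x,x)\le1$, then
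$$z(G)\sim\mathcal N(0,\|G\|^2),\qquad \mathbb E[z(G)z(x)]=G(x),\qquad \mathbb E[z(G)^2z(x)^2]\le3\|G\|^2.\tag{1}$$

*Averaging.* Suppose that learner $k$ holds a number $v_k$. Fix a rooted spanning tree of depth at most $D$, and let $V=(2TP)^{13}$. Each learner clips $v_k$ to $[-V,V]$. Starting at the leaves, it computes the average over its subtree from its children's reports, rounds it to a multiple of $1/V$, and reports it to its parent. The root's value is then sent down the tree.

One such *pass* takes $2D$ slots and $O(\Lambda)$ bits per link for each number averaged. Its error is at most $(D+1+K^{-1}\sum_kv_k^2)/V$. In all our uses, $D<T$ and, given the past, each $v_k$ is a centered Gaussian of variance at most $PT^2$. Hence
$$\mathbb E[\text{error}^2\mid\text{past}]\le(2TP)^{-20}.\tag{2}$$

## III. Methods

Both algorithms use dyadic sketching (DS). Let $H$ be the number of successive passes needed for an update, specified below, and put $\tau=2DH$. Cut time into blocks of $\tau$ slots. Following [21], we use one run of the algorithm on the odd blocks and an independent run on the even blocks. Each run communicates while the other predicts.

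We describe one run and call its blocks *stages*. There are $N=2^L$ stages, where $N$ is the least power of two with $N\ge T/(2\tau)$. Slots after $T$ are padded with zero losses.

All learners use a common function $\hat f_n$ throughout stage $n$. For an example $(x,y)$ of this stage, let $\alpha$ be a subgradient of $\mathcal L(\cdot,y)$ at $\hat f_n(x)$. We write $\mathrm{avg}_n$ for the average over the $K\tau$ examples of the stage.

A *dyadic interval* of level $j\in\{0,\dots,L\}$ is a set of stages of the form $((i-1)2^j,i2^j]$. It is a *left interval* if $j<L$ and $i$ is odd. Exactly one left interval ends at each $n<N$. Let $\mathcal D(n)$ be the set of left intervals whose right sibling contains $n$. These intervals partition $[n-1]$. A left interval $I$ of level $j$ receives the coefficient
$$\lambda_I=2-j/L.$$

Each algorithm has a step size $\eta$ and an integer parameter $M$, and we put $b=M/(NL)$.

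### A. A Single Kernel: DS-OKL

Here $P=H=1$. Put $g_n=\mathrm{avg}_n\,\alpha\,\kappa(x,\cdot)$ and $G_I=\sum_{n\in I}g_n$. Gradient descent would use $-\eta\sum_{I\in\mathcal D(n)}G_I$. Inserting the coefficients $\lambda_I$ has the following effect.

**Lemma 1.** *For vectors $g_1,\dots,g_N$ of norm at most one in a Hilbert space,*
$$\sum_{n=1}^N\Big\langle g_n,\sum_{I\in\mathcal D(n)}\lambda_IG_I\Big\rangle\ \ge\ \frac12\|G_{[N]}\|^2+\frac1{2L}\sum_{I\text{ dyadic}}\|G_I\|^2-2N.$$

*Proof:* See Appendix A. ∎

The first term on the right is the usual one, and the second will pay for communication. If $G_I$ is sketched with about $b|I|$ features and used for $|I|$ stages, the accumulated variance is $O(\|G_I\|^2/b)$, which has the same form.

**Algorithm 1 (DS-OKL).** For $n=1,\dots,N$:

1. Use the function
$$\hat f_n=-\eta\sum_{I\in\mathcal D(n)}\lambda_I\hat S_I.\tag{3}$$
Each learner records $(x,\alpha)$ for its own examples.
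2. If $n<N$, let $I$ be the left interval ending at $n$. Read from the seed a number $M_I\sim\mathrm{Poisson}(b|I|)$ and fresh independent features $z_1,\dots,z_{M_I}$.
3. Each $z_i(G_I)$ is an average of $K$ locally computable numbers. Compute these averages in one pass. Define $\hat S_I$ by substituting the results into
$$S_I=\frac1{b|I|}\sum_{i=1}^{M_I}z_i(G_I)\,z_i(\cdot).$$

When $b$ is small, most short intervals have $M_I=0$ and cause no communication.

### B. Multiple Kernels: DS-OMKL

Let $J$ be the largest power of two with $J\le\min\{P,M\}$, and put $H=1+\log_2J$. Split the dictionary into $J$ groups of at most $r=\lceil P/J\rceil$ kernels. Group $q$ has the kernel and gradients
$$\bar\kappa_q=\frac1r\sum_{p\in\text{group }q}\kappa_p,\qquad g_{n,q}=\mathrm{avg}_n\,\alpha\,\bar\kappa_q(x,\cdot),\qquad G_{I,q}=\sum_{n\in I}g_{n,q}.$$
Their norms are taken in the space of $\bar\kappa_q$. The algorithm has two steps.

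*i) Sketching step.* The learners keep a common, growing list of *tracks*. A track $c=(q_c,s_c,a_c)$ consists of a group, a starting stage and a weight. Its gradients are $g_{n,c}=g_{n,q_c}\mathbf 1\{n>s_c\}$, with sums $G_{I,c}$.

Let $A_I$ be the total weight of the tracks in the list when $I$ ends. For each $i\le M_I$, independently draw a track $c_i$ with probability proportional to its weight, and a fresh feature $z_i$ of its group kernel. The sketch is
$$S_I=\frac{A_I}{b|I|}\sum_{i=1}^{M_I}z_i(G_{I,c_i})\,z_i(\cdot).\tag{4}$$
Algorithm 1 is the case of a single track $(1,0,1)$.

*ii) Search step.* A *query* $(I,S)$, with $S\subseteq[J]$, estimates
$$Y(I,S)=\Big(\sum_{q\in S}\|G_{I,q}\|^2\Big)^{1/2}.$$
The learners compute $\lceil C_1\Lambda\rceil$ independent copies of $\sum_{q\in S}z_q(G_{I,q})$ by averaging, where the $z_q$ are fresh independent features of the $\bar\kappa_q$. The answer is *positive* at threshold $\theta$ if the root mean square of the results is at least $\theta$.

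Put $\theta_0=\max\{1,N/M\}$. There is one *monitor* for each $\theta\in\{2^i\theta_0:0\le i\le L\}$. It starts with its own $J$ *initial* tracks $(q,0,1)$, $q\in[J]$. Arrange the groups as the leaves of a complete binary tree, and identify each node with its set of leaves. After stage $n<N$, a monitor that has not halted does the following.

- For every dyadic $I$ ending at $n$ with $|I|\ge\theta_0$, it queries the root. It then queries both children of every positive internal node, one level per pass. It halts after any pass in which its cumulative number of positive answers reaches $JH$.
- If it has not halted, it goes through the groups one at a time. Let $(q,s,a)$ be its newest track for group $q$. If the leaf $q$ has just been positive for some $I\subseteq(s,n]$, it creates the track $(q,n,2a)$. It halts as soon as its non-initial tracks have total weight at least $J$.

Tracks stay in the list after their monitor halts.

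**Algorithm 2 (DS-OMKL).** For $n=1,\dots,N$:

1. Use the function (3), and record $(x,\alpha)$ locally.
2. If $n<N$, compute the sketch (4) of the left interval ending at $n$.
3. If $n<N$, run the $L+1$ monitors in parallel. Their first pass coincides with that of step 2.

In both algorithms the learners fall back to the zero function, and send nothing, in three cases: if $T<4\tau$, if $M<\Lambda$, or if the numbers $M_I$ of the two runs sum to more than $3M$. All three conditions can be checked in advance.

## IV. Regret Analysis

We use the following conditions.

- **(a1)** $\kappa_p(x,x)\le1$ for all $p$ and $x$.
- **(a2)** $\mathcal L(\cdot,y)$ is convex, nonnegative and 1-Lipschitz, and $\mathcal L(0,y)\le1$.
- **(a3)** $\mathcal L(\cdot,y)$ has a 1-Lipschitz derivative.

For labels in $[-1,1]$, the absolute and hinge losses satisfy (a2), and the logistic loss satisfies (a2) and (a3).

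**Remark 1.** The bounds under (a3) also cover the squared loss $(u-y)^2/4$ with $|y|\le1$. Train with the Huber loss, which equals $(u-y)^2/4$ for $|u-y|\le2$ and $|u-y|-1$ otherwise, and clip the output to $[-1,1]$. The squared loss of the clipped output is at most the Huber loss of the unclipped one, and the two losses agree on $\mathcal F$.

With $\rho=1+P/B$, define
$$\Psi_{\rm sm}=\min\Big\{T,\ \sqrt{\rho DT}+\frac{\rho T}B\Big\},\qquad \Psi_{\rm Lip}=\min\Big\{T,\ \sqrt{\rho DT}+T\sqrt{\frac\rho B}\Big\}.$$

**Theorem 1.** *Let $P=1$ and assume (a1) and (a2). On every connected graph, suitably tuned DS-OKL has budget $B$, and every learner satisfies*
$$\mathrm{regret}^k(T)=O\big(\sqrt{DT}+T\sqrt{\Lambda^3/B}\big).$$
*Under (a3) the bound improves to $O(\sqrt{DT}+T\Lambda^3/B)$.*

**Theorem 2.** *Assume (a1) and (a2). On every connected graph, suitably tuned DS-OMKL has budget $B$, and every learner satisfies $\mathrm{regret}^k(T)=\widetilde O(\Psi_{\rm Lip})$. Under (a3) the bound improves to $\widetilde O(\Psi_{\rm sm})$.*

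**Theorem 3.** *There is a constant $c_0>0$ with the following property. For all $T,D,P,B\ge1$, there is a dictionary satisfying (a1) such that, on the path with $K=D+1$ learners, every algorithm with budget $B$ has*
$$\mathrm{regret}^K(T)\ge c_0\Psi_{\rm sm}$$
*for the squared loss, on some data with labels in $[-1,1]$. The same holds for the absolute loss with $\Psi_{\rm Lip}$.*

Hence $\Psi_{\rm sm}$ and $\Psi_{\rm Lip}$ are the minimax regrets, up to logarithmic factors, for the worst dictionary of size $P$ and the worst graph of diameter $D$.

For the squared loss, $B\ge\sqrt{T/D}+P$ gives regret $\widetilde O(\sqrt{DT})$, which is the rate for unlimited communication. Conversely, regret at most $\zeta\sqrt{DT}<c_0T$ forces $B\ge c_0\sqrt{T/D}/\zeta$ and $B\ge c_0^2P/\zeta^2$. For the absolute loss, the corresponding threshold is $T/D+P$.

### A. Proof of Theorem 1

We first treat the fallback for both algorithms. We will take $M=\lfloor B/(C_0\Lambda)\rfloor$ in Algorithm 1 and $M=\lfloor B/(C_0\Lambda^4)\rfloor$ in Algorithm 2, with $C_0$ a large constant.

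Every $f\in\mathcal F$ has $|f|\le1$, so the zero function has regret at most $T$. This proves both upper bounds when $T<4\tau$ or $M<\Lambda$.

Otherwise $2\le N\le T/\tau$. The sum of all $M_I$ in the two runs is Poisson with mean $bNL=M$. It exceeds $3M$ with probability at most $e^{(e-1)M-3M}\le1/T$. By (a2), the regret without the fallback is always at least $-2T$. The fallback therefore adds at most 3 to the expected regret, and we analyze the algorithms without it. It guarantees that the sketches use $O(M\Lambda)$ bits per link, which proves the budget claim of Theorem 1.

Fix $f\in\mathcal F$ and one run. Define
$$R=\sum_n\mathrm{avg}_n\big[\mathcal L(\hat f_n(x),y)-\mathcal L(f(x),y)\big],$$
so that the run contributes $\tau\,\mathbb ER$ to the regret. Also define
$$\Gamma=\max_p\Big\|\sum_n\mathrm{avg}_n\,\alpha\,\kappa_p(x,\cdot)\Big\|_{\mathcal H_p},\qquad \mathcal E=\sum_ca_c\sum_{I\text{ dyadic}}\|G_{I,c}\|^2,$$
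where $c$ ranges over the final list of tracks. Under (a3), set $\beta=1$ and $\nu=0$. Without (a3), let $\beta>0$ be a free parameter and set $\nu=1$.

**Lemma 2.** *Suppose that the total weight never exceeds a number $A$ with $\eta A\le\min\{b/(24\beta L),\,8L\sqrt P\}$. Then*
$$\mathbb ER\le\mathbb E\Big[\Gamma-\frac\eta2\sum_ca_c\|G_{[N],c}\|^2-\frac{\eta\,\mathcal E}{4L}\Big]+2\eta AN+\frac{\nu N}{2\beta}+1.$$

*Proof:* See Appendix B. ∎

For Algorithm 1, we have $A=1$ and $\Gamma=\|G_{[N]}\|$, so the bracket is at most $1/(2\eta)$. Choosing $\eta=\min\{N^{-1/2},M/(24\beta NL^2)\}$ gives
$$\mathbb ER\le\frac52\sqrt N+\frac{12\beta NL^2}M+\frac{\nu N}{2\beta}+1.$$
Without (a3), take $\beta=\sqrt M/L$. Multiply by $\tau=2D$, use $\tau N\le T$, and add the two runs. This proves both bounds. ∎

### B. Proof of Theorem 2

*(a) Budget and total weight.* At most $2N/\theta_0\le2M$ dyadic intervals have length at least $\theta_0$. Every other query of a monitor is a child of a positive query made before the halting pass. A monitor thus makes at most $2M+2JH\le4MH$ queries, each costing $O(\Lambda^2)$ bits per link. Including the sketches, the total is $O(M\Lambda^4)$, which is at most $B$ for large $C_0$.

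Before a monitor creates a track, its non-initial weight is below $J$, so the new weight is at most $2J$. Each monitor therefore owns weight at most $4J$, and we may take $A=8JL$.

*(b) Accuracy of the queries.* By the Chernoff bound for chi-squared variables, by (2), and by Markov's inequality, a query's root mean square lies in
$$\big[\tfrac34Y-\tfrac14,\ \tfrac54Y+\tfrac14\big]$$
except with conditional probability $(2TP)^{-5}$, provided that $C_1$ is large. A run makes at most $4NJ(L+1)\le4T^2P$ queries, and every threshold is at least 1. So, with probability at least $1-1/T$, all queries satisfy
$$Y\ge2\theta\ \Longrightarrow\ \text{positive}\ \Longrightarrow\ Y\ge\theta/2.\tag{5}$$

**Lemma 3.** *If all queries satisfy (5), then $\Gamma\le5\sqrt r\,LH\big(\theta_0+6\sqrt{\mathcal E/J}\big)$.*

*Proof:* See Appendix C. ∎

*(c) Regret.* Choose
$$\eta=\frac1J\min\Big\{\sqrt{\frac rN},\ \frac M{192\beta NL^3}\Big\},$$
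which meets the condition of Lemma 2. Since $\Gamma\le N$, failure of (5) contributes at most 1 to $\mathbb ER$. Insert Lemma 3 into Lemma 2 and maximize over $\mathcal E\ge0$ to obtain
$$\begin{aligned}\mathbb ER&\le5\sqrt r\,LH\theta_0+\frac{900\,rL^3H^2}{\eta J}+16\eta JLN+\frac{\nu N}{2\beta}+2\\&=\widetilde O\Big(\sqrt{rN}+\frac{\sqrt r\,N}M+\frac{\beta rN}M+\frac{\nu N}\beta\Big).\end{aligned}$$
Without (a3), take $\beta=\sqrt{M/r}$. We have $r\le3+2P/M=\widetilde O(\rho)$, $1/M=\widetilde O(1/B)$, $\tau=\widetilde O(D)$ and $\tau N\le T$. Multiplying by $\tau$ gives the second entry of each minimum. If the resulting bound exceeds $T$, use the zero function. ∎

### C. Proof of Theorem 3

The auxiliary symbols in this subsection and in Appendix D are defined afresh. We use random data and a comparator that depends on them. It suffices to bound the expected regret for each fixed value of all the algorithm's randomness.

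Call the first $K'=\lfloor K/2\rfloor$ learners the *left group* and the last $K'$ the *right group*, so that $K'/K\ge1/3$. Learners whose data are not specified receive $(0,0)$. All our kernels vanish at the input $0$, so these examples contribute nonnegative regret.

Put $d=K-K'\ge D/2$, and cut time into $N=\lceil T/d\rceil\le1+2T/D$ blocks of length $d$, the last possibly shorter. Consider a slot $t$ in block $n$, and let $\Pi$ be the transcript of the link $\{K',K'+1\}$ before this block. It takes at most $2^B$ values, so its entropy is at most $B$. A message crossing this link needs $d$ slots to affect learner $K$. Hence $\hat f_{K,t}$ is determined by $\Pi$ and the data of learners $K'+1,\dots,K$ before slot $t$.

Fix $\varepsilon=10^{-6}$.

*(a) Small dictionaries: $P\le2B/\varepsilon^2$.* Here $\rho=O(1)$. Let every kernel be $\mathbf 1\{x=x'\ne0\}$ on the nonnegative integers, and let $\sigma_1,\sigma_2,\dots$ be independent uniform signs.

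The first instance is the usual delay construction, as in [9]. Give the left group $(n,\sigma_n)$ throughout block $n$. Since $\hat f_{K,t}$ is independent of $\sigma_n$, its expected loss is at least that of the zero function. The comparator $f(n)=\sigma_n/\sqrt N$, $n\in[N]$, has norm one and improves on zero by at least $1/(4\sqrt N)$ for either loss. The regret is at least $T/(12\sqrt N)=\Omega(\min\{T,\sqrt{DT}\})$.

For the second instance, put $s=8B$. In each slot, give the left group $(i,\sigma_i/\sqrt s)$ for a fresh uniform $i\in[s]$. A comparator of norm one has zero loss. Let $u_i=\mathbb E[\sigma_i\mid\Pi]$. Pinsker's inequality and independence give
$$\sum_i\mathbb Eu_i^2\le2\sum_iI(\sigma_i;\Pi)\le2B=s/4.$$
Given $\Pi$ and $i$, the expected squared loss is at least $(1-u_i^2)/(4s)$, and the expected absolute loss is at least $(1-|u_i|)/\sqrt s$. The regrets are therefore $\Omega(T/B)$ and $\Omega(T/\sqrt B)$. Taking the worse instance proves this case.

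*(b) Large dictionaries: $P>2B/\varepsilon^2$.* Let $\kappa_p(x,x')=x_px'_p$ on $\{-1,0,1\}^P$. Then $\mathcal F$ consists of the linear functions with coefficient vector in the unit $\ell_1$ ball. Put $m=\lfloor\varepsilon\sqrt{P/B}\rfloor\ge1$, and choose parameters as follows.

| Loss | $\gamma$ | $a$ | $s$ |
|---|---|---|---|
| squared | $\varepsilon\min\{1,\max\{m/\sqrt N,\ m^2/B\}\}$ | $1$ | $\lfloor1/\gamma\rfloor$ |
| absolute | $\varepsilon\min\{1,\max\{m/\sqrt N,\ m/\sqrt B\}\}$ | $\gamma$ | $\lfloor1/\gamma^2\rfloor$ |

In both rows, $1\le s\le B/\varepsilon^2\le P/2$, $s\gamma^2\le1$ and $as\gamma\le1$. Since $m^2=\Omega(\rho)$, it suffices to prove that the regret is $\Omega(T\gamma)$.

Put $\delta=\gamma/m$. Set $\xi=0$ if $\delta\le\varepsilon/\sqrt N$, and $\xi=1$ otherwise. From the table,
$$\xi\delta^2B\le\varepsilon\gamma\ \ \text{(squared)},\qquad \xi\delta^2B\le\varepsilon^2\ \ \text{(absolute)}.\tag{6}$$

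For each $p$, draw the following variables, all independently:

- $\theta_p$, uniform on the grid $\mathcal G=\delta\mathbb Z\cap[-\frac14,\frac14]$;
- $\sigma_p$, equal to each of $\pm1$ with probability $s/(2P)$, and zero otherwise;
- $\omega_p$, a uniform sign.

Let
$$\mu_p=\theta_p+\gamma\sigma_p+\xi\delta\omega_p/2.$$
Throughout block $n$, the left group receives $(X^n,a)$, where $X^n$ is a fresh vector of independent signs with means $\mu_p$. In every slot, each member of the right group receives $(Y,-a)$, where $Y$ is a fresh vector of independent signs with means $\theta_p$.

About $s$ coordinates are useful. They are hidden by sampling noise when $\xi=0$, and by the small shifts $\delta\omega_p/2$ when $\xi=1$. The next lemma shows that the learners can exploit neither the useful coordinates nor the small shifts.

Fix a slot $t$ in block $n$. Write $X=X^n$, and let $Y$ be an input of the right group in this slot. Let $\mathcal V$ consist of $\theta$, $\Pi$ and the right group's data before slot $t$. Let $\pi_1$ and $\pi_2$ be the laws of $(\mathcal V,X)$ and $(\mathcal V,Y)$.

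**Lemma 4.** *The divergence $\Delta=\mathrm{KL}(\pi_1\|\pi_2)$ satisfies $\Delta\le96\,\varepsilon s\gamma^2+4\xi\delta^2B$.*

*Proof:* See Appendix D. ∎

For a possibly random function $f$, define
$$\begin{aligned}\mathrm{gain}(f)&=\mathbb E\big[2\mathcal L(0,a)-\mathcal L(f(X),a)-\mathcal L(f(Y),-a)\big],\\ \Phi(f)&=\mathbb E\big[2a(f(X)-f(Y))-f(X)^2-f(Y)^2\big].\end{aligned}$$
For the squared loss, $\mathrm{gain}=\Phi/4$. For the absolute loss, the inequality $|u|\le u^2/(2a)+a/2$ gives $\mathrm{gain}\ge\Phi/(2a)$.

Let $S$ consist of the first $\min\{s,\|\sigma\|_0\}$ indices with $\sigma_p\ne0$. The count $\|\sigma\|_0$ has mean $s$ and variance at most $s$, so $\mathbb E|S|\ge s-\sqrt s/2\ge s/2$. Take
$$f^\star(x)=\lambda\sum_{p\in S}\sigma_px_p,\qquad\lambda=a\gamma/3,$$
which lies in $\mathcal F$. Given $\sigma$, the variables $\sigma_pX_p$, $p\in S$, are independent signs with mean $\gamma$, and the $\sigma_pY_p$ are independent signs with mean zero. Using $|S|\gamma^2\le1$, we get
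$$\Phi(f^\star)\ge(2a\lambda\gamma-3\lambda^2)\,\mathbb E|S|\ge sa^2\gamma^2/6.$$
Thus $\mathrm{gain}(f^\star)$ is at least $\gamma/48$ for the squared loss and at least $\gamma/24$ for the absolute loss.

The function $\hat f_{K,t}$ is determined by $\mathcal V$. For the squared loss, pointwise maximization, Lemma 4 and (6) give
$$\mathrm{gain}(\hat f_{K,t})\le\frac14\sum\frac{(\pi_1-\pi_2)^2}{\pi_1+\pi_2}\le\frac12\sum(\sqrt{\pi_1}-\sqrt{\pi_2})^2\le\frac\Delta2\le50\varepsilon\gamma.$$
For the absolute loss, clipping to $[-a,a]$ can only increase the gain, which then equals $\mathbb E[f(X)-f(Y)]$. Hence
$$\mathrm{gain}(\hat f_{K,t})\le2a\,\mathrm{TV}(\pi_1,\pi_2)\le2a\sqrt\Delta\le2\gamma\sqrt{100\varepsilon}=\gamma/50.$$
In both cases the comparator gains at least $\gamma/50$ more than the learner in every slot. The regret is at least $(K'/K)\,T\gamma/50\ge T\gamma/150$. ∎

## V. Conclusion

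We determined, up to logarithmic factors, how the regret of distributed online multiple kernel learning depends on the horizon, the diameter, the dictionary size and the bit budget. For the squared loss, about $\sqrt{T/D}+P$ bits per link give the same rate as unlimited communication, with all learners in exact agreement.

The logarithmic factors remain open. Our lower bound concerns the worst graph of a given diameter, and graphs with many disjoint routes may allow better rates. Our algorithms also rely on data that are fixed in advance and on the freedom to spend the budget in bursts. The tradeoff for adaptively chosen inputs, or for links of fixed rate, is not settled here.

## Appendix A: Proof of Lemma 1

Let $Q_j$ be the sum of $\|G_I\|^2$ over the intervals of level $j$. For siblings $I,I'$, we have $2\langle G_I,G_{I'}\rangle=\|G_{I\cup I'}\|^2-\|G_I\|^2-\|G_{I'}\|^2$. Grouping the left side of the lemma by sibling pairs gives
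$$\frac12\sum_{j=0}^{L-1}\Big(2-\frac jL\Big)(Q_{j+1}-Q_j)=\frac{Q_L}2+\frac1{2L}\sum_{j=0}^LQ_j-\Big(1+\frac1{2L}\Big)Q_0.$$
The claim follows from $Q_0\le N$. ∎

## Appendix B: Proof of Lemma 2

Write $\hat f_n=w_n+e_n+d_n$, where
$$w_n=-\eta\sum_{I\in\mathcal D(n)}\lambda_I\sum_ca_cG_{I,c},\qquad d_n=-\eta\sum_{I\in\mathcal D(n)}\lambda_I(\hat S_I-S_I).$$
A track created at or after the end of $I$ has $G_{I,c}=0$. So the sum over $c$ may be taken over the final list or over the list when $I$ ends.

*Sketching error.* Fix an input $x$, and condition on everything before the sketch of $I$ is drawn. A sum of a $\mathrm{Poisson}(u)$ number of independent copies of $Z$ has mean $u\,\mathbb EZ$ and variance $u\,\mathbb EZ^2$. By (1) and (4), $S_I(x)$ has conditional mean $\sum_ca_cG_{I,c}(x)$ and conditional variance at most
$$\frac{3A}{b|I|}\sum_ca_c\|G_{I,c}\|^2.$$
The intervals of $\mathcal D(n)$ end at different stages, so their errors are martingale differences. Each left interval $I$ belongs to $\mathcal D(n)$ for exactly $|I|$ values of $n$. Since the inputs are fixed in advance and $\lambda_I\le2$,
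$$\mathbb Ee_n(x)=0,\qquad\sum_n\mathrm{avg}_n\,\mathbb Ee_n(x)^2\le\frac{12\eta^2A}b\,\mathbb E\mathcal E\le\frac\eta{2\beta L}\,\mathbb E\mathcal E.\tag{7}$$

*Rounding error.* By (2), Cauchy–Schwarz and $\mathbb EM_I=b|I|$,
$$\sum_n\mathrm{avg}_n\,\mathbb E|d_n(x)|\le2\eta ALN(2TP)^{-10}\le1.\tag{8}$$

*One example.* We claim that
$$\mathbb E\big[\mathcal L(\hat f_n(x),y)-\mathcal L(f(x),y)\big]\le\mathbb E\Big[\alpha(w_n(x)-f(x))+\frac\beta2e_n(x)^2+|d_n(x)|\Big]+\frac\nu{2\beta}.\tag{9}$$
Without (a3), this follows from convexity, $|\alpha|\le1$ and $|e|\le\beta e^2/2+1/(2\beta)$.

Under (a3), let $\alpha'$ be the derivative of the loss at $f(x)$. For a convex function with a 1-Lipschitz derivative,
$$\mathcal L(\hat f_n(x),y)-\mathcal L(f(x),y)\le\alpha(\hat f_n(x)-f(x))-\tfrac12(\alpha-\alpha')^2.$$
Moreover,
$$\alpha e_n(x)\le\alpha'e_n(x)+\tfrac12(\alpha-\alpha')^2+\tfrac12e_n(x)^2.$$
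Although $\alpha$ depends on the sketches, $\alpha'$ is deterministic. So $\mathbb E[\alpha'e_n(x)]=0$, and (9) follows.

*Summation.* By the reproducing property, $-\sum_n\mathrm{avg}_n\,\alpha f(x)\le\Gamma$ and
$$\sum_n\mathrm{avg}_n\,\alpha w_n(x)=-\eta\sum_ca_c\sum_n\Big\langle g_{n,c},\sum_{I\in\mathcal D(n)}\lambda_IG_{I,c}\Big\rangle.$$
Here we replaced $g_{n,q_c}$ by $g_{n,c}$, which is valid because the innermost sum vanishes for $n\le s_c$. Lemma 1 holds for every sequence, so it applies to each track on every run. The last display is therefore at most
$$-\frac\eta2\sum_ca_c\|G_{[N],c}\|^2-\frac{\eta\,\mathcal E}{2L}+2\eta AN.$$
Summing (9) and using (7) and (8) completes the proof. ∎

## Appendix C: Proof of Lemma 3

We first show that if the monitor with threshold $\theta$ halts, then
$$\mathcal E\ge J\theta^2/8.\tag{10}$$

Suppose that it halts after at least $JH$ positive answers. Each has $Y(I,S)^2\ge\theta^2/4$, and a pair $(I,q)$ occurs in at most $H$ of them. Its initial tracks alone then contribute at least $J\theta^2/4$ to $\mathcal E$.

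Suppose instead that its non-initial weight reaches $J$. Each new track of weight $2a$ has its own predecessor $(q,s,a)$, together with an interval $I$ after stage $s$ for which $\|G_{I,q}\|\ge\theta/2$. The predecessor contributes at least $a\theta^2/4$ to $\mathcal E$. Summing over the new tracks gives (10).

Next, put $\bar\Gamma=\max_q\|G_{[N],q}\|$. We show that if the monitor never halts, then
$$\bar\Gamma\le5LH\theta.\tag{11}$$
Its tracks for a group $q$ have weights $1,2,4,\dots$, and each non-initial weight is below $J$. There are thus at most $H$ of them, and their starting stages cut $[N]$ into at most $H$ segments $(s,s']$.

No dyadic $I\subseteq(s,s'-1]$ has $\|G_{I,q}\|\ge2\theta$. Indeed, such an interval would have $|I|\ge2\theta\ge\theta_0$ and would be searched. By (5), the leaf $q$ and all its ancestors would be positive, and a new track would start before $s'$.

The set $(s,s'-1]$ is a disjoint union of at most $2L$ dyadic intervals. The gradient sum over the segment therefore has norm at most $4L\theta+1\le5L\theta$, which gives (11).

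Now take the least threshold with $\theta^2>8\mathcal E/J$. By (10), its monitor never halts. By minimality, $\theta\le\theta_0+6\sqrt{\mathcal E/J}$, and (11) applies. If no such threshold exists, then $\bar\Gamma\le N\le2^L\theta_0\le\sqrt{8\mathcal E/J}$. In either case,
$$\bar\Gamma\le5LH\big(\theta_0+6\sqrt{\mathcal E/J}\big).$$
Finally, $r\bar\kappa_q-\kappa_p$ is positive semidefinite for every $p$ in group $q$. Hence $\Gamma\le\sqrt r\,\bar\Gamma$. ∎

## Appendix D: Proof of Lemma 4

All variables below take finitely many values. We use the Hellinger distance $h$, with $h^2(Q,Q')=\sum(\sqrt Q-\sqrt{Q'})^2$. It is a metric and satisfies $\mathrm{TV}^2\le h^2\le\mathrm{KL}$.

Put $A_p=\mu_p$ if $\xi=1$, and $A_p=(X^1_p,\dots,X^{n-1}_p)$ if $\xi=0$. Let $U_p=(\sigma_p,A_p)$. In both cases, $\mu_p$ is a function of $(\theta_p,U_p)$, and the left data before block $n$ can be generated from $A=(A_p)_p$ alone.

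Given $(\theta_p,\sigma_p)$, the law of $A_p$ depends only on $z=\theta_p+\gamma\sigma_p$. Call it $\nu_z$. For adjacent grid points,
$$\mathrm{TV}(\nu_z,\nu_{z+\delta})\le\tfrac12.\tag{12}$$
For $\xi=1$, this holds because $\nu_z$ is uniform on $\{z\pm\delta/2\}$. For $\xi=0$, the divergence is at most $2N\delta^2\le2\varepsilon^2$.

For a deterministic protocol, each event $\{\Pi=\pi\}$ is the intersection of an event about the left data and an event about the right data. Consequently, for some nonnegative functions $u_\pi$ and $v_\pi$,
$$\Pr(\Pi=\pi\mid U,\theta,X)=u_\pi(A)\,v_\pi(\theta).\tag{13}$$

*Step 1: reduction to single coordinates.* Given $\theta$, the right data are independent of $U$ and of the left data, including $X$. By the product structure, this remains true given $\Pi$. Also, the law of $Y$ given $\mathcal V$ equals the law of $X$ given $\theta$, since $\mathbb E[\mu_p\mid\theta]=\theta_p$ and the coordinates are independent. Hence $\Delta=I(X;\Pi\mid\theta)$.

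Given $(\theta,U_{<p})$, the vector $X_{<p}$ is independent of $(X_p,\Pi)$. The chain rule therefore gives
$$\Delta\le\sum_pI(X_p;\Pi,U_{<p}\mid\theta).$$
Given $(U_{<p},\theta_{\ge p})$, the vector $\theta_{<p}$ is independent of $(U_{\ge p},X_p)$. By (13), this too remains true given $\Pi$. Writing $Z_p=(\Pi,U_{<p},\theta_{>p})$, we obtain
$$\Delta\le\sum_pI(X_p;Z_p\mid\theta_p).\tag{14}$$

Define $\iota_p=I(U_p;Z_p\mid\theta_p)+I(\theta_p;Z_p\mid U_p)$. Because the pairs $(U_p,\theta_p)$ are independent across $p$, the two terms are at most $I(U_p;\Pi\mid U_{<p},\theta)$ and $I(\theta_p;\Pi\mid U,\theta_{>p})$, respectively. By the chain rule,
$$\sum_p\iota_p\le I(U;\Pi\mid\theta)+I(\theta;\Pi\mid U)\le2B.\tag{15}$$

*Step 2: a shift by $\gamma$ is hard to detect.* Fix $p$, and drop the subscript from $A_p,U_p,\theta_p,\sigma_p,\omega_p,X_p,Z_p$ and $\iota_p$.

Let $Q(\cdot\mid A,\theta)$ be the law of $Z$ when the left data in coordinate $p$ are generated from $A$ and the right data from $\theta$, with all other coordinates drawn as before. This is defined for every pair $(A,\theta)$. Given $(U_{<p},\theta_{>p})$, the remaining left and right data are independent. So each probability under $Q(\cdot\mid A,\theta)$ is a function of $A$ times a function of $\theta$.

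Let $Q_{z,\theta}$ be the mixture of these laws over $A\sim\nu_z$. It factorizes in $(z,\theta)$ in the same way. The law of $Z$ given $(\theta,\sigma)$ is $Q_{\theta+\gamma\sigma,\theta}$.

Let $\bar Q_A$ be the law of $Z$ given $A$ and $\sigma=0$, and put
$$\varphi(\theta)=\mathbb E_{A\sim\nu_\theta}\Big[h^2\big(Q(\cdot\mid A,\theta),Q_{\theta,\theta}\big)+h^2\big(Q(\cdot\mid A,\theta),\bar Q_A\big)\Big].$$
Since $h^2\le\mathrm{KL}$ and $\Pr(\sigma=0)\ge1/2$,
$$\mathbb E\varphi(\theta)\le I(A;Z\mid\theta,\sigma=0)+I(\theta;Z\mid A,\sigma=0)\le2\iota.$$

For adjacent grid points $\theta,\theta'$, apply the triangle inequality along
$$Q_{\theta,\theta},\quad Q(\cdot\mid A,\theta),\quad\bar Q_A,\quad Q(\cdot\mid A,\theta'),\quad Q_{\theta',\theta'}.$$
Square it and sum over $A$ against $\min\{\nu_\theta,\nu_{\theta'}\}$, which has mass at least $1/2$ by (12). This yields
$$h^2(Q_{\theta,\theta},Q_{\theta',\theta'})\le8\big(\varphi(\theta)+\varphi(\theta')\big).$$

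Let $E$ be the event that both points $\theta\pm\gamma$ lie in $\mathcal G$. Since $|\mathcal G|\ge1/(4\delta)$, we have $\Pr(E^c)\le2m/|\mathcal G|\le8\gamma$. Chaining $m$ adjacent steps and using Cauchy–Schwarz gives, for either sign,
$$\mathbb E\big[\mathbf 1_E\,h^2(Q_{\theta,\theta},Q_{\theta\pm\gamma,\theta\pm\gamma})\big]\le16m^2\,\mathbb E\varphi(\theta)\le32m^2\iota.\tag{16}$$

Next we use an inequality from [22], whose proof is short. For any two grid points, write $Q_{\theta,\theta}=uv$ and $Q_{\theta',\theta'}=u'v'$, so that $Q_{\theta',\theta}=u'v$ and $Q_{\theta,\theta'}=uv'$. From $\sqrt{vv'}\le(v+v')/2$,
$$\sum\sqrt{Q_{\theta,\theta}Q_{\theta',\theta'}}\le\frac12\sum\sqrt{Q_{\theta,\theta}Q_{\theta',\theta}}+\frac12.$$
Equivalently, $h^2(Q_{\theta,\theta},Q_{\theta',\theta})\le2h^2(Q_{\theta,\theta},Q_{\theta',\theta'})$. Combining this with (16), we get
$$\mathbb E\,\mathrm{TV}(Q_{\theta+\gamma,\theta},Q_{\theta-\gamma,\theta})\le16m\sqrt\iota+8\gamma.\tag{17}$$

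*Step 3: information about the next input.* By Bayes' rule and (17),
$$\mathbb E\big(\mathbb E[\sigma\mid Z,\theta]\big)^2\le\mathbb E\big|\mathbb E[\sigma\mid Z,\theta]\big|=\frac sP\,\mathbb E\,\mathrm{TV}(Q_{\theta+\gamma,\theta},Q_{\theta-\gamma,\theta})\le\frac sP\big(16m\sqrt\iota+8\gamma\big).$$
If $\xi=1$, then $\omega$ is a function of $(\theta,U)$, and Pinsker's inequality gives $\mathbb E(\mathbb E[\omega\mid Z,\theta])^2\le2\iota$.

The divergence of a sign with mean $u$ from a sign with mean $\theta$ is at most $(u-\theta)^2/(1-\theta^2)$. Since $|\theta|\le1/4$,
$$\begin{aligned}I(X;Z\mid\theta)&\le\frac{16}{15}\,\mathbb E\Big(\gamma\,\mathbb E[\sigma\mid Z,\theta]+\frac{\xi\delta}2\,\mathbb E[\omega\mid Z,\theta]\Big)^2\\&\le\frac{3s\gamma^2}P\big(16m\sqrt\iota+8\gamma\big)+2\xi\delta^2\iota.\end{aligned}$$
Restore the subscripts and sum over $p$. By (15), $\sum_p\sqrt{\iota_p}\le\sqrt{2BP}$. Using (14), $m\le\varepsilon\sqrt{P/B}$ and $\gamma\le\varepsilon$, we conclude that
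$$\Delta\le3s\gamma^2(16\sqrt2+8)\,\varepsilon+4\xi\delta^2B\le96\,\varepsilon s\gamma^2+4\xi\delta^2B.\qquad∎$$
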